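# The Optimal Accuracy Exponent of the Linear Approximation Method for Uncapacitated Single-Source Concave Cost Flows in Acyclic Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard, Dollani and Thach proved that their linear approximation method for minimum concave cost flows in uncapacitated acyclic networks with one source is finite. We bound its number of iterations when the given vertex order has fixed width $w$. For arbitrary nonnegative demands and nonnegative concave costs, a relative error $\varepsilon$ is certified within $\varepsilon^{-(w-2)/2}$ iterations, up to a factor polynomial in the number of vertices and in $\log(1/\varepsilon)$. For every $w\geqslant3$ this exponent is best possible for the method. If the arcs carry independent random fixed charges with bounded densities, the expected number of iterations for exact optimization at fixed width is polynomial in the number of vertices, the density bound and a bound on the optimal value.

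**Key words:** Concave cost flows, Acyclic networks, Dynamic programming, Linear approximation, Iteration complexity, Smoothed analysis

## 1. Introduction

Let $G=(V,E)$ be a network without parallel arcs on the vertices $v_0,\dots,v_n$, numbered so that $i<j$ for every arc $(v_i,v_j)$. For $\ell\geqslant1$, the vertex $v_\ell$ has a nonempty set $P_\ell$ of predecessors and a demand $q_\ell\geqslant0$. We write $Q>0$ for the sum of the demands and $q_{\min}$ for the smallest positive one. A *flow* is a vector $x\in\mathbb R_+^E$ for which the inflow exceeds the outflow by $q_\ell$ at each $v_\ell$, $\ell\geqslant1$. Every arc has a concave cost function $f_e:\mathbb R_+\to\mathbb R_+$, which may jump at zero. We study the problem

(P) Minimize $f(x)=\sum_{e\in E}f_e(x(e))$ over all flows $x$.

Its optimal value is denoted by $\gamma^*$. Let $C_\ell$ consist of those vertices among $v_0,\dots,v_\ell$ which have a successor among $v_{\ell+1},\dots,v_n$. We call $\max_\ell|C_\ell|$ the *width* of the numbered network. Throughout, the integer $w\geqslant2$ is an upper bound on the width.

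Problem (P) is NP-hard; see Guisewite and Pardalos [11] for complexity results and applications. Polynomial algorithms are known for planar networks with all terminals on a fixed number of faces (Erickson, Monma and Veinott [9]) and for directed grids with a fixed number of rows (see Ahmed et al. [1]). Fontes, Hadjiconstantinou and Christofides [10] derive lower bounds from relaxed dynamic programs. Magnanti and Stratila [14] replace concave costs by piecewise linear ones with a small relative error.

Burkard, Dollani and Thach [6] solve (P) by underestimating the concave value functions of a dynamic program with convex hulls of previously computed points. Their main theorem [6, Theorem 4.1] states that this *linear approximation method* gives valid bounds and reaches any tolerance after finitely many iterations. The proof counts spanning trees, of which there can be exponentially many even at width two. We know of no earlier polynomial bound for the method.

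The closest quantitative results concern dual dynamic programming. For states of dimension $d$ and accuracy $\varepsilon$, the iteration bounds of Lan [12] and of Zhang and Sun [19] grow like $\varepsilon^{-d}$. Leclère [13] obtains the order $\varepsilon^{-(d+1)}$ for randomly sampled trajectories. Barros et al. [3] remove the dimension in convex problems, at the price of an exponent which is exponential in the number of stages. These bounds concern other algorithms, and they involve Lipschitz constants or penalty parameters. The value functions of (P) need not even be continuous.

In this paper we replace the finiteness statement of [6] by a rate of convergence, without changing the iterations. The states have dimension at most $d=w-1$, and we show that the exponent of $1/\varepsilon$ is $(d-1)/2=(w-2)/2$. More precisely, for fixed $w$ a relative error $\varepsilon\in(0,1]$ is certified after
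$$O\big(n^{(3w+6)/2}\,\varepsilon^{-(w-2)/2}\log^2(2n/\varepsilon)\big)$$
iterations, uniformly in all demands and costs. For $w\geqslant3$, no smaller exponent of $1/\varepsilon$ is valid for the method, whatever polynomial in $n$ is allowed as a factor.

A packing argument in the tradition of Dudley [7] and Bronshtein and Ivanov [5] yields the exponent $d/2$. The main step is to remove one more dimension by means of the network structure. We also combine the rate with an isolation argument of the kind developed by Beier and Vöcking [4] and Röglin and Teng [17]. This gives a polynomial expected number of iterations for exact optimization at fixed width, with random data as in the experiments of [6].

Sections 2 and 3 describe the dynamic program and the method. Section 4 contains the upper bounds, and Section 5 treats worst-case and random instances. Section 6 lists some open questions.

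## 2. The dynamic programming scheme

We restate the scheme of [6] in a form suited to our analysis. Let $S_\ell=\mathbb R_+^{C_\ell}$, with vectors extended by zero outside $C_\ell$. In particular, $S_n=\{0\}$. Let $\mathcal F_\ell$ be the set of nonnegative concave functions on $S_\ell$. Such functions are nondecreasing, since they are concave and bounded below on every ray in $S_\ell$.

Note that $P_\ell\subseteq C_{\ell-1}$ and $C_\ell\subseteq C_{\ell-1}\cup\{v_\ell\}$. A state $s\in S_\ell$ records how much each vertex of $C_\ell$ sends directly to $v_{\ell+1},\dots,v_n$. Thus $v_\ell$ must receive $y=q_\ell+s(v_\ell)$. If all of this comes from $u\in P_\ell$, the new state and the cost of the stage are
$$A_{\ell u}(s)=s-s(v_\ell)\mathbf 1_{v_\ell}+y\mathbf 1_u\in S_{\ell-1},\qquad g_{\ell u}(s)=f_{(u,v_\ell)}(y)+\sum_{u'\in P_\ell\setminus\{u\}}f_{(u',v_\ell)}(0),$$
where $\mathbf 1_v$ is a unit vector. The map $A_{\ell u}$ is affine. Hence every $F\in\mathcal F_{\ell-1}$ gives a function
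$$B_uF:=g_{\ell u}+F\circ A_{\ell u}\in\mathcal F_\ell .$$

An *$\ell$-tail* is a sequence $T=(u_{\ell+1},\dots,u_n)$ with $u_i\in P_i$. Its state $s(T)\in S_\ell$ and its cost $\psi(T)\geqslant0$ are zero for the empty $n$-tail. If $T$ is an $\ell$-tail and $u\in P_\ell$, we set
$$s((u,T))=A_{\ell u}(s(T)),\qquad \psi((u,T))=\psi(T)+g_{\ell u}(s(T)).$$
Every coordinate of $s(T)$ is the total demand of some set of vertices, and the coordinates add up to $q_{\ell+1}+\dots+q_n$.

For an $\ell$-tail $T$ and $F\in\mathcal F_\ell$ we abbreviate
$$[T,F]:=\psi(T)+F(s(T)).$$
For $F\in\mathcal F_{\ell-1}$ the definitions give
$$[(u,T),F]=[T,B_uF].\tag{1}$$

A $0$-tail $T$ describes a flow of cost $\psi(T)$ in which every vertex is supplied by at most one predecessor. We call it a *tree flow*. The tree flows are the extreme points of the flow polytope, so one of them is optimal (Zangwill [18]).

## 3. The linear approximation method

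Iteration $k=1,2,\dots$ of the method uses $H_0^k\equiv0$ and, for $1\leqslant\ell\leqslant n-1$, the functions
$$H_\ell^k(s)=\max\Big\{\sum_{j<k}r_j\gamma_\ell^j\ \Big|\ \sum_{j<k}r_js_\ell^j\leqslant s,\ \sum_{j<k}r_j\leqslant1,\ r\geqslant0\Big\}.\tag{2}$$
The pairs $(s_\ell^j,\gamma_\ell^j)$ come from earlier iterations, so $H_\ell^1\equiv0$.

**Iteration $k$ with tolerance $\rho\geqslant0$.**

- **Step 1.** Put $s_n^k=0$. For $\ell=n,\dots,1$, choose $u=u_\ell^k\in P_\ell$ minimizing $(B_uH_{\ell-1}^k)(s_\ell^k)$. Call the minimum $\gamma_\ell^k$ and put $s_{\ell-1}^k=A_{\ell u}(s_\ell^k)$. Let $z^k$ be the resulting tree flow.
- **Step 2.** Add the pairs $(s_\ell^k,\gamma_\ell^k)$ to the programs (2).
- **Step 3.** Keep the cheapest flow found so far, possibly improved by local search. Let $\delta^k\leqslant f(z^k)$ be its cost.
- **Step 4.** Stop if $\delta^k-\gamma_n^k\leqslant\rho$.

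Ties may be broken arbitrarily. We need the following properties, which refine the validity of the lower bound shown in [6].

LEMMA 3.1. *For every $k$ the following statements hold.*

*(a) For $1\leqslant\ell\leqslant n-1$, $H_\ell^k$ is the smallest $F\in\mathcal F_\ell$ with $F(s_\ell^j)\geqslant\gamma_\ell^j$ for all $j<k$. In particular, $H_\ell^k\leqslant H_\ell^{k+1}$.*

*(b) $H_\ell^k\leqslant B_uH_{\ell-1}^k$ for $1\leqslant\ell\leqslant n-1$ and $u\in P_\ell$.*

*(c) $\gamma_n^k\leqslant[T,H_\ell^k]$ for $0\leqslant\ell\leqslant n-1$ and every $\ell$-tail $T$. In particular, $0\leqslant\gamma_n^k\leqslant\gamma^*$.*

*Proof.* By (2), $H_\ell^k$ is nonnegative, concave and at least $\gamma_\ell^j$ at $s_\ell^j$ for $j<k$. If $F$ has these properties and $r$ is feasible in (2), then
$$F(s)\geqslant F\Big(\sum_jr_js_\ell^j\Big)\geqslant\sum_jr_jF(s_\ell^j)+\Big(1-\sum_jr_j\Big)F(0)\geqslant\sum_jr_j\gamma_\ell^j .$$
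This proves (a). For $j<k$ we have $(B_uH_{\ell-1}^k)(s_\ell^j)\geqslant(B_uH_{\ell-1}^j)(s_\ell^j)\geqslant\gamma_\ell^j$, so (b) follows from (a).

Statement (c) holds for $\ell=n-1$ by Step 1, and it passes from $\ell$ to $\ell-1$ by (1) and (b). An optimal $0$-tail gives $\gamma_n^k\leqslant\gamma^*$. □

## 4. Rate of convergence of the linear approximation method

Call $\Gamma^k=f(z^k)-\gamma_n^k$ the *gap* of iteration $k$. Let $N(\rho)$ be the number of iterations with $\Gamma^k>\rho$ when Step 4 is ignored and the method runs forever. With tolerance $\rho$, the method stops after at most $N(\rho)+1$ iterations.

THEOREM 4.1. *Let the width be at most $w$, let $\rho>0$, and put*
$$\kappa=\max\{1,\gamma^*/\rho\},\qquad \Lambda=\min\{n,\ 1+\lfloor\log_2(Q/q_{\min})\rfloor\}.$$
*There is a constant $c$, depending only on $w$, such that*

*(i) $N(\rho)\leqslant c\,\Lambda^{w-1}n^5(n\kappa)^{(w-2)/2}\log(2n\kappa)$ if $w\geqslant3$;*

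*(ii) $N(\rho)\leqslant c\,\Lambda n^5\log^2(2n\kappa)$ if $w=2$;*

*(iii) $N(\rho)\leqslant c\,\Lambda^{w-1}n\,(n\kappa)^{(w-1)/2}$ for every $w\geqslant2$.*

Bound (iii) is the better one at low accuracy. The proof rests on five lemmas, in which $c$ denotes varying constants that depend only on $w$.

For $n=1$ all gaps vanish, so let $n\geqslant2$. Multiplying all costs and $\rho$ by a positive number does not affect the choices in Step 1. We therefore assume
$$\max\{\rho,\gamma^*\}=1,\qquad\text{so that }\rho=1/\kappa.$$

Fix $\Delta\in(0,1]$ and put $L=\gamma^*-2\Delta$. A function $F\in\mathcal F_\ell$ is *admissible* if $[T,F]\geqslant L$ for every $\ell$-tail $T$. For $0<\eta\leqslant\Delta$, an *$\eta$-chain at stage $\ell$* is a finite sequence of pairs $(T_j,F_j)$, each consisting of an $\ell$-tail and an admissible function, such that
$$[T_j,F_j]\leqslant L+3\Delta\quad\text{for all }j,\tag{3}$$
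$$[T_i,F_j]\geqslant[T_i,F_i]+\eta\quad\text{for all }i<j.\tag{4}$$
A *loose* chain is defined in the same way, with $4\Delta$ instead of $3\Delta$. Both properties pass to subsequences. Let $M_\ell(\eta)$ be the supremum of the lengths of $\eta$-chains at stage $\ell$, and let $M(\eta)=\max_\ell M_\ell(\eta)$.

The first lemma reduces the theorem to bounds on chains. It splits the gap into residuals, as is done for other methods by Efroni et al. [8] and Leclère [13].

LEMMA 4.2. *Let $\mathcal K(\Delta)$ be the set of iterations with $\Gamma^k\geqslant\Delta$ and $\gamma_n^k\geqslant L$. Put $\eta_h=2^h\Delta/(2n)$. Then*
$$|\mathcal K(\Delta)|\leqslant2\sum_{h\geqslant0:\ \eta_h\leqslant\Delta}2^hM(\eta_h).$$

*Proof.* Let $k\in\mathcal K(\Delta)$, $T_\ell^k=(u_{\ell+1}^k,\dots,u_n^k)$ and $a_\ell=[T_\ell^k,H_\ell^k]$. Then $a_{n-1}=\gamma_n^k$ and $a_0=f(z^k)$. By (1) and Lemma 3.1(b),
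$$a_{\ell-1}-a_\ell=\gamma_\ell^k-H_\ell^k(s_\ell^k)\geqslant0\qquad(1\leqslant\ell\leqslant n-1).$$
Let $\ell_0\geqslant1$ be the smallest index with $a_{\ell_0}\leqslant L+3\Delta=\gamma^*+\Delta$. It exists because $a_{n-1}\leqslant\gamma^*$. We have $a_{\ell_0-1}-a_{n-1}\geqslant\Delta$: for $\ell_0=1$ this difference is the gap, and otherwise $a_{\ell_0-1}>\gamma^*+\Delta$.

Put $\sigma_\ell^k=\min\{\Delta,a_{\ell-1}-a_\ell\}$ for $\ell_0\leqslant\ell\leqslant n-1$, and $\sigma_\ell^k=0$ for $\ell<\ell_0$. These numbers add up to at least $\Delta$. Those which are at least $\eta_0$ therefore add up to at least $\Delta/2$.

Now fix $\ell$ and $h$. The pairs $(T_\ell^k,H_\ell^k)$ with $k\in\mathcal K(\Delta)$ and $\sigma_\ell^k\geqslant\eta_h$ satisfy the conditions of an $\eta_h$-chain. Admissibility follows from Lemma 3.1(c), and (3) from the choice of $\ell_0$. For two such iterations $i<j$ we have
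$$H_\ell^j(s_\ell^i)\geqslant\gamma_\ell^i\geqslant H_\ell^i(s_\ell^i)+\eta_h,$$
which is (4). Thus at most $nM(\eta_h)$ pairs $(k,\ell)$ have $\eta_h\leqslant\sigma_\ell^k<2\eta_h$. Summation gives $|\mathcal K(\Delta)|\Delta/2\leqslant\sum_h2\eta_hnM(\eta_h)$, as claimed. □

The next lemma adapts the idea of [5, 7] of discretizing a point and a normal vector together. All norms are Euclidean.

LEMMA 4.3. *Let $p\geqslant0$, let $x_1,\dots,x_M\in\mathbb R^p$, and let $F_1,\dots,F_M$ be affine functions with $|x_j|,|\nabla F_j|\leqslant R$. Suppose that $\eta,\beta>0$ and*
$$F_j(x_i)-F_i(x_i)\geqslant\eta,\qquad F_i(x_j)-F_j(x_j)\geqslant-\beta\qquad(i<j).\tag{5}$$
*Then $M\leqslant(2+2\beta/\eta)(1+4R/\sqrt\eta)^p$.*

*Proof.* Cover the ball of radius $2R$ around zero by at most $(1+4R/\sqrt\eta)^p$ balls of radius $\sqrt\eta$. Consider the indices $j$ for which $x_j-\nabla F_j$ lies in one of these balls, with centre $y$. Completing the square defines numbers $\varphi_j$ with
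$$F_j(x)-\tfrac12|x-y|^2=\varphi_j-\tfrac12|x-\nabla F_j-y|^2\quad\text{for all }x.$$
For any two of the indices considered,
$$\varphi_j\geqslant F_j(x_i)-\tfrac12|x_i-y|^2\geqslant F_j(x_i)-F_i(x_i)+\varphi_i-\eta/2.$$
By (5), $\eta/2\leqslant\varphi_j-\varphi_i\leqslant\beta+\eta/2$ whenever $i<j$. So each ball accounts for at most $2+2\beta/\eta$ indices. □

We obtain bounded gradients by grouping the states according to the orders of magnitude of their coordinates.

LEMMA 4.4. *The states of the $\ell$-tails can be divided into at most $w(\Lambda+1)^{w-1}$ cells with the following property. All states of a cell have the same support $I$, and there are numbers $b(v)>0$, depending only on the cell, with $b(v)/w\leqslant s(v)\leqslant b(v)$ for $v\in I$.*

*Proof.* We claim that $\Lambda$ intervals of the form $(b/2,b]$ cover all positive subset sums of the demands. These sums lie in $[q_{\min},Q]$, so $1+\lfloor\log_2(Q/q_{\min})\rfloor$ intervals suffice.

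To see that $n$ intervals suffice as well, sort the positive demands as $d_1\leqslant d_2\leqslant\cdots$ and put $b_i=d_1+\dots+d_i$, $b_0=0$. A subset sum $\sigma\in(b_{i-1},b_i]$ involves some $d_j$ with $j\geqslant i$. Hence $2\sigma>b_{i-1}+d_i=b_i$, which proves the claim.

All states at stage $\ell$ have the same coordinate sum $Q'$. If $Q'=0$, there is one cell. Otherwise a largest coordinate lies in $[Q'/w,Q']$. Record its position, and record for each other coordinate either that it is zero or a covering interval which contains it. States with equal records form a cell. □

Within a cell we use the *scaled coordinates* $x(v)=s(v)/b(v)\in[1/w,1]$, $v\in I$. If $I\neq\emptyset$, the states lie in the hyperplane $\sum_vb(v)x(v)=Q'$, and their mutual distances are at most $w$.

Let $F$ be affine and nonnegative on $\mathbb R_+^I$. Then all its coefficients are nonnegative. Since $\psi\geqslant0$ and $L+4\Delta\leqslant3$, we obtain for every tail $T$ with state in the cell
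$$[T,F]\leqslant L+4\Delta\quad\Longrightarrow\quad|\nabla F|\leqslant3w\ \text{ in scaled coordinates}.\tag{6}$$

LEMMA 4.5. *Consider a loose $\eta$-chain whose states lie in one cell with support $I$.*

*(a) Its length is at most $c(\Delta/\eta)\eta^{-p/2}$, where $p=\max\{|I|-1,0\}$.*

*(b) Let $|I|=w$ and let all $F_j$ be affine. In scaled coordinates, let $\nu$ be a unit vector parallel to the hyperplane of the cell. If the derivatives $\partial_\nu F_j$ lie in an interval of length $\eta/(2w)$, the length of the chain is at most $c(\Delta/\eta)\eta^{-(w-2)/2}$.*

*Proof.* Let $x_j$ be the scaled state of $T_j$. It is an interior point of $\mathbb R_+^I$. We may thus replace the restriction of $F_j$ to $\mathbb R_+^I$ by an affine majorant with the same value at $x_j$. The original functions satisfy (5) with $\beta=4\Delta$, and the replacement preserves these inequalities. By (6), Lemma 4.3 applies with $R=3w$ in the hyperplane of the cell, with origin $x_1$. For $I=\emptyset$ it applies in $\mathbb R^0$. This gives (a).

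For (b), project the points along $\nu$ onto the subspace of this hyperplane which passes through $x_1$ and is orthogonal to $\nu$. Each point moves by at most $w$, so each difference in (5) changes by at most $\eta/2$. Now apply Lemma 4.3 in dimension $w-2$, with $\eta/2$ in place of $\eta$ and with $\beta=5\Delta$. □

Put
$$\Phi_p(\eta)=\Lambda^{w-1}(\Delta/\eta)\,\eta^{-p/2}.$$
Lemmas 4.4 and 4.5(a) yield
$$M(\eta)\leqslant c\,\Phi_{w-1}(\eta).\tag{7}$$
Call a tail *full* if its state has $w$ positive coordinates, and *thin* otherwise. The same lemmas show that at most $c\,\Phi_{w-2}(\eta)$ members of an $\eta$-chain have thin tails.

We now come to the main step. Between full tails, either the supplier of $v_\ell$ is forced, or $v_\ell$ has no successor and each choice merely translates the state. In the second case, the members which prevent us from moving a chain to the next stage can be counted in dimension $w-2$.

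LEMMA 4.6. *For $1\leqslant\ell\leqslant n$ and $0<\eta\leqslant\Delta$,*
$$M_{\ell-1}(\eta)\leqslant M_\ell\Big(\eta-\frac{\eta}{2n}\Big)+c\,n\Big(\frac\Delta\eta\Big)^2\log\Big(\frac2\eta\Big)\,\Phi_{w-2}(\eta).$$

*Proof.* Take an $\eta$-chain $(T_j,F_j)$ at stage $\ell-1$ and write $T_j=(u_j,T_j')$. By (1), for each fixed $u\in P_\ell$,
$$\text{the pairs }(T_j',B_uF_j)\text{ with }u_j=u\text{ form an }\eta\text{-chain at stage }\ell.\tag{8}$$
Since $|P_\ell|\leqslant w$, there are at most $c\,\Phi_{w-2}(\eta)$ indices for which $T_j$ or $T_j'$ is thin. Delete them. If any index remains, then $|C_{\ell-1}|=|C_\ell|=w$.

Suppose first that $v_\ell\in C_\ell$. Then $C_{\ell-1}\setminus C_\ell$ consists of one vertex $u$. The coordinate $s(T_j)(u)$ can be positive only if $u_j=u$. So all remaining $u_j$ equal $u$, and the assertion follows from (8).

From now on let $v_\ell\notin C_\ell$. Then $C_\ell=C_{\ell-1}$, $A_{\ell u}(s)=s+q_\ell\mathbf 1_u$, and $g_{\ell u}$ is constant. As $s(T_j)$ is an interior point of $S_{\ell-1}$, we may replace $F_j$ by an affine majorant with the same value at $s(T_j)$. This preserves admissibility, (3) and (4). For affine $F$ we have
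$$B_uF=F+\pi_u(F),\qquad \pi_u(F):=g_{\ell u}+q_\ell\frac{\partial F}{\partial s(u)} .$$
Let $u_j^*$ minimize $\pi_u(F_j)$ over $P_\ell$, and put
$$\hat F_j=B_{u_j^*}F_j,\qquad \alpha_u(j)=\pi_u(F_j)-\pi_{u_j^*}(F_j)\geqslant0.$$
The function $\hat F_j$ is admissible at stage $\ell$, and
$$[T_i,F_j]=[T_i',\hat F_j]+\alpha_{u_i}(j)\quad\text{for all }i,j.\tag{9}$$
Taking $j=i$ gives $[T_i',\hat F_i]\leqslant L+3\Delta$ and $\alpha_{u_i}(i)\leqslant3\Delta$.

Let $\zeta=\eta/(2n)$. Call $i$ *critical* if there is an index $j(i)>i$ with
$$[T_i',\hat F_{j(i)}]<[T_i',\hat F_i]+\eta-\zeta.\tag{10}$$
The pairs $(T_i',\hat F_i)$ with noncritical $i$ form an $(\eta-\zeta)$-chain at stage $\ell$. It remains to count the critical indices. For these, (4), (9) and (10) imply
$$\alpha_{u_i}(j(i))>\alpha_{u_i}(i)+\zeta.\tag{11}$$
Group them according to $u=u_i$, $u'=u^*_{j(i)}$ and the cell of $s(T_i')$. There are at most $c\Lambda^{w-1}$ groups. We fix one and proceed in three steps.

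*Comparing slopes.* Put $D(F)=\pi_u(F)-\pi_{u'}(F)$. For $i$ in the group, $D(F_{j(i)})=\alpha_u(j(i))$ and $D(F_i)\leqslant\alpha_u(i)\leqslant3\Delta$. By (11),
$$D(F_{j(i)})-D(F_i)>\zeta+\max\{0,-D(F_i)\}\geqslant\frac{\zeta}{3\Delta}|D(F_i)|.$$
In particular, $u\neq u'$ and $q_\ell>0$. Let $\nu$ be the unit vector which represents the direction $\mathbf 1_u-\mathbf 1_{u'}$ in the scaled coordinates of the cell. It is parallel to the hyperplane of the cell. Moreover, $D(F)=\lambda(\partial_\nu F-t^*)$ for constants $\lambda>0$ and $t^*$ which do not depend on $F$. Writing $t_j=\partial_\nu F_j$, we obtain
$$t_{j(i)}-t_i\geqslant\frac{\zeta}{3\Delta}|t_i-t^*|.\tag{12}$$
Also $|t_i|\leqslant3w$ for $i$ in the group, by (6) applied to $T_i'$ and $B_uF_i$.

*Perturbing the functions.* Let $\theta=\eta/(16\Delta)$. For arbitrary $\theta_i\in[0,\theta]$, the affine functions
$$\tilde F_i=(1-\theta_i)B_uF_i+\theta_i\hat F_{j(i)}$$
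are admissible. Put $a_i=[T_i',B_uF_i]\in[L,L+3\Delta]$. By (10), $[T_i',\hat F_{j(i)}]\leqslant L+4\Delta$, and therefore
$$[T_i',\tilde F_i]\leqslant\min\{L+4\Delta,\ a_i+4\theta\Delta\}.$$
For $h<i$ in the group, (8) and the admissibility of $\hat F_{j(i)}$ give
$$[T_h',\tilde F_i]\geqslant(1-\theta_i)(a_h+\eta)+\theta_iL\geqslant a_h+\eta-4\theta\Delta\geqslant[T_h',\tilde F_h]+\eta/2.$$
So the pairs $(T_i',\tilde F_i)$ form a loose $(\eta/2)$-chain for every choice of the $\theta_i$. By (12), we can give $\partial_\nu\tilde F_i$ any value in
$$\big[\,t_i,\ t_i+\omega|t_i-t^*|\,\big],\qquad \omega=\frac{\theta\zeta}{3\Delta}=\frac{\eta^2}{96n\Delta^2}.\tag{13}$$

*Rounding the slopes.* Let $\bar t$ be the point of $[-3w,3w]$ nearest to $t^*$. Put $y_i=t_i-\bar t$ and $\sigma=\eta/(8w)$. Then $|y_i|\leqslant\min\{6w,|t_i-t^*|\}$. The indices with $|y_i|\leqslant\sigma$ form one class, for which we take $\theta_i=0$.

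If $y_i>\sigma$, the interval $[y_i,(1+\omega)y_i]$ contains a number $\sigma(1+\omega)^m$ with an integer $m\geqslant0$. If $y_i<-\sigma$, the same is true of $[(1-\omega)|y_i|,|y_i|]$. In both cases (13) lets us arrange that
$$\partial_\nu\tilde F_i=\bar t\pm\sigma(1+\omega)^m,\qquad \sigma(1+\omega)^m\leqslant12w.$$
We classify these indices by the sign and by $m$.

Altogether there are at most $c\,\omega^{-1}\log(2/\eta)$ classes. Within each class the derivatives $\partial_\nu\tilde F_i$ lie in an interval of length $\eta/(4w)$. Lemma 4.5(b), with $\eta/2$ in place of $\eta$, bounds the size of a class by $c(\Delta/\eta)\eta^{-(w-2)/2}$. Multiplying by the numbers of classes and groups completes the proof. □

*Proof of Theorem 4.1.* The empty tail is thin, so $M_n(\eta)\leqslant c\,\Phi_{w-2}(\eta)$. Starting from any stage, we reach stage $n$ by at most $n$ applications of Lemma 4.6. The chain parameter stays between $\eta/2$ and $\eta$, because $(1-1/(2n))^n\geqslant1/2$. Hence
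$$M(\eta)\leqslant c\,n^2(\Delta/\eta)^2\log(2/\eta)\,\Phi_{w-2}(\eta).\tag{14}$$

The right-hand sides of (7) and (14) decrease by a factor of at least $2^{3/2}$ when $\eta$ is doubled. With either bound inserted, the sum in Lemma 4.2 is thus at most a constant times its first term. Since $\eta_0=\Delta/(2n)$, we get
$$|\mathcal K(\Delta)|\leqslant c\,\Lambda^{w-1}\min\Big\{n\Big(\frac n\Delta\Big)^{(w-1)/2},\ n^5\Big(\frac n\Delta\Big)^{(w-2)/2}\log\frac{2n}\Delta\Big\}.\tag{15}$$

Let $\Gamma^k>\rho$. The number $\mu=\max\{\rho,\gamma^*-\gamma_n^k\}$ lies in $[\rho,1]$ and is at most $\Gamma^k$. Choose the integer $i\geqslant0$ with $2^i\rho\leqslant\mu<2^{i+1}\rho$. Then $k\in\mathcal K(2^i\rho)$.

It remains to add (15) over $\Delta=2^i/\kappa$ for $0\leqslant i\leqslant\log_2\kappa$. Geometric series give (i) and (iii). For $w=2$, each of the at most $1+\log_2\kappa$ terms is bounded by $c\Lambda n^5\log(2n\kappa)$, which gives (ii). □

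COROLLARY 4.7. *Let the width be at most a fixed $w$, let $0<\varepsilon\leqslant1$, and use the test $\delta^k\leqslant(1+\varepsilon)\gamma_n^k$ in Step 4. Then the method stops with a flow of cost at most $(1+\varepsilon)\gamma^*$ after*
$$K=O\big(n^{(3w+6)/2}\varepsilon^{-(w-2)/2}\log^2(2n/\varepsilon)\big)$$
*iterations. Without local search it can be implemented with $O(nK^2)$ arithmetic operations and cost evaluations. The implied constants depend only on $w$.*

*Proof.* Let $\gamma^*>0$ and $\rho=\varepsilon\gamma^*/(1+\varepsilon)$. If $\Gamma^k\leqslant\rho$, then $\gamma_n^k\geqslant\gamma^*-\rho=\rho/\varepsilon$, so the test succeeds. Apply Theorem 4.1 with $\kappa=1+1/\varepsilon$ and $\Lambda\leqslant n$. If $\gamma^*=0$, then $\kappa=1$ for every $\rho>0$. Letting $\rho\to0$ bounds the number of iterations with positive gap.

An iteration solves at most $wn$ programs (2). Their duals have at most $w+1$ variables and $O(K)$ constraints. In fixed dimension, a linear program can be solved with a number of operations linear in the number of constraints (Megiddo [15]). □

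Suppose that the demands are integers and that the $f_e$ are integral at integers. Then $\Gamma^k<1$ certifies that $z^k$ is optimal. At width two, Theorem 4.1(ii) shows that this happens within $O(n^6\log^2(2n(1+\gamma^*)))$ iterations.

## 5. Worst-case and random instances

We first show that the exponent in Theorem 4.1(i) cannot be lowered.

THEOREM 5.1. *Let $w\geqslant3$ and $m\geqslant1$ be integers, and put $p=w-2$ and $J=2^m$. There is an instance of (P) with $n=p(2m+1)$, a unique topological numbering, width at most $w$ and*
$$3pJ^2\leqslant\gamma^*\leqslant14pJ^2,$$
*on which the method needs more than $J^p$ iterations for every tolerance $\rho<1/4$. This holds for all tie-breaking rules and all local searches.*

*Proof.* We build a network whose optimal flows realize all points of a $p$-dimensional grid as states. Each detour in it increases both the load and the length of a path. This produces a quadratic cost of the half-product type studied by Badics and Boros [2].

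The network has $p$ *lines*. Line $i$ consists of the vertices $a_{i,0},\dots,a_{i,m}$ and $b_{i,1},\dots,b_{i,m}$. The demand is $d_t=2^{t-1}$ at $b_{i,t}$, it is $J$ at $a_{i,m}$, and it is zero elsewhere. Put $h(x)=4Jx-x^2$ for $x\leqslant2J$ and $h(x)=4J^2$ for $x\geqslant2J$. All costs vanish at zero. For $x>0$ they are as follows.

| Arc | Cost |
|---|---|
| $(v_0,a_{i,0})$ | $h(x)$ |
| $(v_0,b_{i,t})$ | $7Jx$ |
| $(a_{i,t-1},b_{i,t})$ | $7Jd_t$ |
| $(a_{i,t-1},a_{i,t})$ | $4Jd_t-d_t^2$ |
| $(b_{i,t},a_{i,t})$ | $2d_tx$ |

The numbering begins with $v_0,a_{1,0},\dots,a_{p,0}$. It continues with $b_{i,1},a_{i,1},\dots,b_{i,m},a_{i,m}$ for $i=1,\dots,p$ in turn. Consecutive vertices which are not yet adjacent are joined by an auxiliary arc with fixed charge $15pJ^2$. This makes the numbering unique. A set $C_\ell$ contains at most $v_0$, the latest $a$-vertex of each line, and $v_\ell$. So the width is at most $p+2$.

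Consider a tree flow which uses no auxiliary arc. The lines are then independent, so we fix one and omit $i$. The arc supplying $b_t$ costs at least $7Jd_t$, and these amounts add up to $7J(J-1)$. Call the remaining cost of the line its *surplus*. If the path supplying $a_m$ begins with an arc $(v_0,b_t)$, the surplus is at least $7J^2$.

Otherwise this path visits every $a_t$, and the inflow $y_t$ of $a_t$ lies between $J$ and $2J-1$. For each $t$ there are three possibilities.

1. $a_{t-1}$ supplies $a_t$, and $v_0$ supplies $b_t$. The surplus of this step is $4Jd_t-d_t^2$, and $y_{t-1}=y_t$.
2. $a_{t-1}$ supplies $b_t$, which supplies $a_t$. The surplus is $2d_ty_t$, and $y_{t-1}=y_t+d_t$.
3. $a_{t-1}$ supplies both $a_t$ and $b_t$. The surplus is $4Jd_t-d_t^2$, and $y_{t-1}=y_t+d_t$.

Add $h(y_{t-1})-h(y_t)$ to the surplus of step $t$. The result equals $4Jd_t-d_t^2$ in the first two cases and is larger in the third. The total surplus, which includes $h(y_0)$, is therefore at least
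$$h(J)+\sum_{t=1}^m(4Jd_t-d_t^2)\in[3J^2,7J^2),$$
with equality whenever the third case does not occur. This proves the bounds on $\gamma^*$ and shows that optimal flows avoid the auxiliary arcs. Choosing freely between the first two cases, we obtain for every $y\in\{J,\dots,2J-1\}^p$ an optimal flow with inflows $y_1,\dots,y_p$ at $a_{1,0},\dots,a_{p,0}$.

Put $U(s)=\sum_ih(s(a_{i,0}))$ for $s\in S_p$. Step 1 and repeated use of Lemma 3.1(b) with $u=v_0$ give $\gamma_p^j\leqslant U(s_p^j)$ for all $j$. Suppose that the method stops in iteration $k$, so that $\gamma_n^k>\gamma^*-1/4$. We claim that for every grid point $y$ there is $j<k$ with
$$|s_p^j(a_{i,0})-y_i|<1/2\qquad(i=1,\dots,p).\tag{16}$$

Assume that this fails for $y$, and consider
$$F(s)=\sum_{i=1}^p\big(y_i^2+(4J-2y_i)s(a_{i,0})\big)-\tfrac14 ,$$
which belongs to $\mathcal F_p$. The $i$th summand is the tangent to $h$ at $y_i$. It exceeds $h(x)$ by $(x-y_i)^2$ for $x\leqslant2J$ and by at least $1$ for $x\geqslant2J$. Hence $F(s_p^j)\geqslant U(s_p^j)\geqslant\gamma_p^j$ for all $j<k$, and Lemma 3.1(a) gives $H_p^k\leqslant F$.

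Let $T$ be the $p$-tail of an optimal flow belonging to $y$. By Lemma 3.1(c),
$$\gamma_n^k\leqslant[T,F]=\psi(T)+U(s(T))-\tfrac14=\gamma^*-\tfrac14,$$
a contradiction. No $j$ satisfies (16) for two grid points, so $k-1\geqslant J^p$. □

For $\rho=1/8$ these instances have $n\leqslant p\log_2\kappa$ and require more than $(\kappa/(112p))^{(w-2)/2}$ iterations. The same holds for the relative test of Corollary 4.7 with $\varepsilon=1/\kappa$. Thus no bound of the form $\mathrm{poly}(n)\,\varepsilon^{-a}$ with $a<(w-2)/2$ is valid. Already at width three, exact termination can take more than $2^{(n-1)/2}$ iterations.

The construction relies on many flows of equal cost. Random fixed charges make such ties and near ties rare.

THEOREM 5.2. *Fix a network of width at most $w$, its demands, and nonnegative concave functions $\bar f_e$. Let $f_e(0)=\bar f_e(0)$ and $f_e(x)=\bar f_e(x)+\xi_e$ for $x>0$, where the $\xi_e\geqslant0$ are independent and have densities bounded by $\phi$. Suppose that $\gamma^*\leqslant W$ almost surely, and put $\kappa_0=\max\{1,2|E|\phi W\}$. Then the expected number of iterations with tolerance zero is at most $3n+N_0$, where $N_0$ is any applicable bound of Theorem 4.1 evaluated at $\kappa=\kappa_0$.*

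*Proof.* We begin with the repetition argument of [6]. Suppose that the same flow $z$ is produced in iterations $k_1<\dots<k_n$. The states and stage costs depend only on $z$, so they agree in these iterations. By Lemma 3.1(a) and induction on $\ell$, the value $\gamma_\ell^{k_\ell}$ is at least the cost of $z$ on the arcs entering $v_1,\dots,v_\ell$. Hence $\gamma_n^{k_n}\geqslant f(z)$, and the method stops. No flow is therefore produced more than $n$ times.

Put $\rho_0=1/(2|E|\phi)$. Let $\mathcal S$ be the family of supports of the tree flows of cost at most $\gamma^*+\rho_0$. A tree flow is determined by its support, since the inflows can be computed backwards from $v_n$. At most $N_0$ iterations have a gap above $\rho_0$, and every other iteration produces a flow with support in $\mathcal S$. So there are at most $N_0+n|\mathcal S|$ iterations.

We estimate $|\mathcal S|$ by isolating several arcs at once, in the spirit of [17]. A set $X\subseteq E$ is *shattered* if each of its subsets has the form $X\cap Z$ with $Z\in\mathcal S$. By Pajor's lemma [16], a family $\mathcal S$ of subsets of a finite set shatters at least $|\mathcal S|$ sets.

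Fix $X$ and condition on all $\xi_e$ with $e\notin X$. For $Y\subseteq X$, let $m_Y$ be the minimum of $f(z)-\sum_{e\in Y}\xi_e$ over the tree flows whose support meets $X$ exactly in $Y$, or $\infty$ if there is none. These numbers are fixed by the conditioning.

If $X$ is shattered, then $m_\emptyset$ and all $m_{\{e\}}+\xi_e$, $e\in X$, lie in $[\gamma^*,\gamma^*+\rho_0]$. Each $\xi_e$ with $e\in X$ then lies in a fixed interval of length $2\rho_0$. By independence, this has probability at most $(2\phi\rho_0)^{|X|}=|E|^{-|X|}$. Consequently,
$$\mathbb E|\mathcal S|\leqslant\sum_{X\subseteq E}|E|^{-|X|}=(1+1/|E|)^{|E|}<3.\qquad\square$$

In the experiments of [6], the demands lie in $[0.1,10000]$, and a positive flow $x$ on an arc costs $\alpha_1+\alpha_2x+\alpha_3x^{\alpha_4}$. Here $\alpha_1,\alpha_2,\alpha_3$ are uniform in $[0,100]$ and $\alpha_4$ is uniform in $[0,1]$. Assume that all data are drawn independently, and condition on everything except the numbers $\alpha_1$. For fixed $w$ we may take $\phi=1/100$ and $W=O(n^2)$, so that $\kappa_0=O(n^3)$ and $\Lambda=O(\log n)$. Theorems 5.2 and 4.1(iii) then give exact termination after an expected number of $O(n^{2w-1}\log^{w-1}n)$ iterations. This covers layered networks with a fixed number $r\geqslant2$ of vertices per layer, which have width at most $2r-1$ when numbered layer by layer.

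## 6. Conclusions

At every fixed width $w$, the linear approximation method with a relative stopping test is a fully polynomial approximation scheme in the arithmetic model. The bound on its work does not depend on the demands or the costs. Its accuracy exponent is $(w-2)/2$, and for $w\geqslant3$ this exponent cannot be improved. The lower bound concerns this method and not arbitrary algorithms for (P).

We have not optimized the powers of $n$. The iteration counts reported in [6] for random layered networks grow roughly linearly, which is much slower than our bound. It is also open whether exact termination at width two always occurs within a number of iterations polynomial in $n$ alone.
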